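# How many samples does each group need? Optimal recovery and exact group-level risk of the one-hidden-layer neural network under group imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. analyzed empirical risk minimization (ERM) for a sigmoid network with $K$ hidden neurons whose $d$-dimensional input follows a Gaussian mixture of groups. Their theorem requires order $d\log^2 d$ samples and bounds the weight error and the group-level excess risks by order $\sqrt{d\log n/n}$, with factors that are in general exponential in $K$. We determine the optimal dependence on $K$, $d$ and $n$. Once $n\gtrsim K^3d$, gradient descent from a new polynomial-time initialization converges linearly to weights with Frobenius error $O(\sqrt{K^3d/n})$. To leading order, the average excess risk is $Kd/(2n)$, and that of group $l$ is $\operatorname{tr}(\mathcal I_l\mathcal I^{-1})/(2n)$, where $\mathcal I_l$ and $\mathcal I$ are the Fisher matrices of the group and of the mixture. A minimax lower bound matches these rates and their leading constants. The formula also determines when enlarging a minority group helps that group.

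## I. Introduction

A classifier with a small average loss may serve a rare group of the population poorly [4]. The usual response is to collect or synthesize more data from that group. To judge this response, one has to know how the risk of each group depends on the composition of the training set.

Li, Zhang, Zhang, Wang, Liu and Chen [1] studied this question for Gaussian groups with labels generated by a one-hidden-layer sigmoid network. Their main theorem shows that tensor initialization followed by gradient descent learns the network, and it bounds the risk of every group.

Three gaps remain. First, the bounds contain the factor $\eta\tau^K$. Here $\eta$ is a product of $K$ ratios of singular values of the true weights, and $\tau$ is the ratio of the largest to the smallest input standard deviation. This factor can be exponential in $K$ even when all condition numbers equal $2$. Second, the powers of $K$ are large, and the risk bound decays only as $n^{-1/2}$. Third, there is no lower bound, so a trend in the bound need not be a trend in the risk.

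**Contribution**: We close these gaps for the same data model, loss and gradient iteration. The main findings are as follows.

(1) *The optimal sample complexity is $K^3d$, and it is attained in polynomial time.* For bounded means and condition numbers, $\Theta(K^3d/e^2)$ samples are necessary and sufficient for a small Frobenius error $e$. The proof in [1] needs $K^{14}\eta^2\tau^{2K}d\log^2d$ samples. To our knowledge, the new bound was not known even for standard Gaussian input.

(2) *The excess risk of every group has order $Kd/n$, with an explicit and optimal constant.* No learner improves the constant, even if it sees the group attributes and may output any predictor.

(3) *The effect of the minority fraction has an exact criterion.* To leading order, enlarging a group whose excess risk is above the average always helps it. Enlarging a group can hurt it only when it is already below the average.

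## II. Background and Related Work

**Recovery of one-hidden-layer networks.** Zhong et al. [2] introduced the combination of tensor initialization and local convexity, together with the factor $\eta$. Fu, Chi and Liang [3] treated binary labels and standard Gaussian input, and [1] extended their analysis to mixtures. These are the closest results, and Table I compares them with ours. For ReLU regression with Gaussian input, polynomial guarantees are known with [9] and without [10] a condition number. Sharp exponents of $d$ are known for Gaussian multi-index models with a fixed number of indices [11]. Committee machines have been analyzed in the limit $d\to\infty$ [12]. These works do not give the optimal joint dependence on $K$ and $d$ for the present model.

**Risk on a subpopulation.** The quantity $\operatorname{tr}(\mathcal I_l\mathcal I^{-1})$ is classical in fixed-dimensional asymptotics [5]. Ge et al. [6] prove a non-asymptotic upper bound of this order with an extra logarithm, and a lower bound with constant $1/50$. Their general upper bound assumes a unique local minimum, and their lower bound assumes a convex risk. For logistic regression they need order $d^4$ samples. For $K=1$, sharp-order bounds on the average risk appear in [8]. Our use of a finite-sample linear expansion of the estimator follows Spokoiny [7].

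**Moment methods.** We borrow score-function tensors from [13], whitening from [15], the convex search for a whitening matrix from [16], and random Gaussian contractions from [17]. Sun, Ioannidis and Montanari [14] used the first moment to break the odd symmetry of the sigmoid. Our subspace search is a Landweber iteration [18] with resampling, in the spirit of the golfing scheme [19]. Hermite expansions and Hadamard products are standard tools for bounding Gram matrices of networks from below [20].

**Notations**: $\|\cdot\|$ is the Euclidean or spectral norm. Matrices in $\mathbb R^{d\times K}$ are also viewed as vectors, and $\|A\|_G^2=\langle A,GA\rangle$. $DF[A]$ is the derivative of $F$ in the direction $A$. $\Pi_E$ is the orthogonal projection onto a subspace $E$.

## III. Problem Formulation and Algorithm

**Data Model.** The input follows $x\sim\sum_{l=1}^L\lambda_l\mathcal N(\mu_l,\Sigma_l)$, with density $p(x)$ and parameters $\Psi$. The label $y\in\{0,1\}$ satisfies
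$$\mathbb P(y=1\mid x)=H(W^*,x),\qquad H(W,x)=\frac1K\sum_{j=1}^K\phi(w_j^\top x),\qquad \phi(t)=\frac1{1+e^{-t}}.\tag{1}$$
As in [1], $W^*\in\mathbb R^{d\times K}$ has rank $K$ and each $\Sigma_l$ is nonsingular. Let $B\ge2$ be any number such that
$$\|\mu_l\|\le B,\qquad\text{and all singular values of }W^*\text{ and of each }\Sigma_l^{1/2}\text{ lie in }[1/B,B].\tag{2}$$

**Learning model.** The loss is $\ell(W;x,y)=-y\log H(W,x)-(1-y)\log(1-H(W,x))$. Its average over $n$ independent samples is $f_n$. Its expectations under the mixture and under group $l$ are $\bar f$ and $\bar f_l$. The excess risks are
$$\mathcal R(W)=\bar f(W)-\bar f(W^*),\qquad \mathcal R_l(W)=\bar f_l(W)-\bar f_l(W^*).$$
Since $\bar f(W^*)>0$, we read the risk bounds of [1] as bounds on these quantities.

**Training Algorithm.** The algorithm receives $K$, $B$ and $\Psi$, but no group attributes. As in [1], the density $p$ is used only for initialization.

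> **Algorithm 1**
>
> 1. Subsample the data so that the retained inputs follow a mixture of centered Gaussians.
> 2. Estimate the span of the neurons from the first- and third-order moments.
> 3. Decompose the third-order moment on this span and refine each neuron, obtaining $W_0$.
> 4. Using all $n$ samples, iterate $W_{t+1}=W_t-\eta_0(\nabla f_n(W_t)+\Xi_t)$.

Here $\Xi_t$ is an arbitrary error in the gradient, possibly zero. Appendix D specifies lines 1–3. Running time is counted in real arithmetic.

## IV. Main Theoretical Results

Define the Fisher matrices and the group-level risk coefficients by
$$\mathcal I_l=\mathbb E_l\big[\nabla\ell(W^*)\nabla\ell(W^*)^\top\big],\qquad \mathcal I=\sum_l\lambda_l\mathcal I_l,\qquad \mathcal E_l=\operatorname{tr}(\mathcal I_l\mathcal I^{-1}),$$
where $\mathbb E_l$ is the expectation under group $l$. With $m_l=\|\Sigma_l^{-1/2}\mu_l\|$, set
$$\omega_l=\frac{\lambda_le^{-m_l^2}}{\sqrt2},\quad \omega=\sum_l\omega_l,\quad \nu=\min\{K,e^{5B^4}\},\quad \Gamma_l=\min\Big\{K,\frac1{\lambda_l}\Big\},\quad \varepsilon=\sqrt{\frac{K^3d}{n}}.$$
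Both $\nu$ and $1/\omega$ are bounded by functions of $B$ alone.

**Theorem 1.** *There are $c,C>0$, with $1/c$ and $C$ at most a fixed polynomial in $B$, $\nu$ and $1/\omega$, such that the following holds whenever*
$$n\ge CK^3d.$$
*The point $W_0$ is computed in time polynomial in $n$ and $L$. With probability at least $1-e^{-10d}$, there are a permutation matrix $P$ and a strict local minimizer $\widehat W_n$ of $f_n$ with these properties.*

*(i) If $\eta_0=cK$ and $\|\Xi_t\|_F\le\bar\xi\le c/K^2$ for all $t$, then*
$$\|W_t-\widehat W_n\|_F\le\Big(1-\frac1{CK}\Big)^t\|W_0-\widehat W_n\|_F+CK^2\bar\xi.$$

*(ii) Simultaneously for all groups $l$,*
$$\|\widehat W_n-W^*P\|_F\le C\sqrt{\frac{K^3d}n},\qquad \mathcal R(\widehat W_n)\le C\frac{Kd}n,\qquad \mathcal R_l(\widehat W_n)\le C\,\Gamma_l\frac{Kd}n.$$

*(iii) Fix $l$ and $1\le u\le\sqrt d$. Outside a further event of probability $6e^{-u}$,*
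$$\big|n\|\widehat W_n-W^*P\|_F^2-\operatorname{tr}\mathcal I^{-1}\big|\le CK^3d\,\big(\varepsilon+u/\sqrt d\big),\tag{3}$$
$$\big|2n\mathcal R(\widehat W_n)-Kd\big|\le CKd\,\big(\varepsilon+u/\sqrt d\big),\tag{4}$$
*and, if also $n\ge\Gamma_lK^3d$,*
$$\big|2n\mathcal R_l(\widehat W_n)-\mathcal E_l\big|\le CKd\,\big(\varepsilon\sqrt{\Gamma_l}+u/\sqrt d\big).\tag{5}$$

The next theorem shows that the three leading terms cannot be lowered.

**Theorem 2.** *There are $c_B,C_B>0$, depending only on $B$, with the following property. Let $\delta\in(0,1)$ and $\varepsilon\le c_B\delta^3$. Consider any learner that receives $\Psi$ and $n$ samples with their group attributes. It outputs weights $\widehat W$ and an arbitrary predictor $\widehat H:\mathbb R^d\to[0,1]$. For each event below, there is a ground truth $W$ with $\|W-W^*\|_F\le C_B\varepsilon/\sqrt\delta$ under which the event has probability at least $c_B\delta^2$.*

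*(a) $\min_P\|\widehat W-WP\|_F^2\ge(1-\delta)\operatorname{tr}(\mathcal I^{-1})/n$.*

*(b) The average excess cross-entropy of $\widehat H$ is at least $(1-\delta)Kd/(2n)$.*

*(c) The excess cross-entropy of $\widehat H$ on a given group $l$ is at least $(1-\delta)\mathcal E_l/(2n)$.*

**Table I.** Guarantees for exact gradients, omitting factors that depend only on $B$. The entries for [1] use the explicit expressions in its supplement.

| | Standard Gaussian [3] | Mixture [1] | Theorem 1 |
|---|---|---|---|
| Samples | $K^5\eta^2d\log^2d$ (local stage) | $K^{14}\eta^2\tau^{2K}d\log^2d$ | $K^3d$ |
| $1-$ contraction factor | $1/(K^2\eta)$ | $1/(K^2\eta\tau^K)$ | $1/K$ |
| Weight error | $K^{9/4}\eta\sqrt{d\log n/n}$ | $K^{5/2}\eta\tau^K\sqrt{d\log n/n}$ | $K^{3/2}\sqrt{d/n}$ |
| Group excess risk | not treated | $K^{5/2}\eta\tau^K\sqrt{d\log n/n}$ | $\mathcal E_l/(2n)$, as in (5) |

**Corollary 1.** *Up to factors depending only on $B$, $\operatorname{tr}\mathcal I^{-1}$ has order $K^3d$ and every $\mathcal E_l$ has order $Kd$. Also $\sum_l\lambda_l\mathcal E_l=Kd$. If $\lambda_l$ varies while the other fractions keep their ratios, then $\mathcal E_l$ is convex in $\lambda_l$, and*
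$$(1-\lambda_l)\frac{d\mathcal E_l}{d\lambda_l}=\mathcal E_l-\operatorname{tr}\big((\mathcal I_l\mathcal I^{-1})^2\big)\le\mathcal E_l\Big(1-\frac{\mathcal E_l}{Kd}\Big).\tag{6}$$
*The derivative is negative if $\mathcal E_l>Kd$, and positive if $\mathcal I_l\prec\mathcal I$.*

### A. Theoretical Insights

**(P1). Sample complexity.** Fix $B$ and a small enough failure probability. Theorems 1 and 2 show that a small Frobenius error $e$ costs $\Theta(K^3d/e^2)$ samples. (The exponent $10$ in Theorem 1 can be replaced by any constant.) The number of groups does not enter. The non-degeneracy condition on the moment tensors in [1, Assumption 1] is not needed.

**(P2). The average excess risk does not depend on the mixture to leading order.** By (4), it is $(1+o(1))Kd/(2n)$ in probability as $d\to\infty$ and $\varepsilon\to0$ with $B$ fixed. The means, covariances and fractions determine how this amount is shared among the groups. They also determine the irreducible risk $\bar f(W^*)$.

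**(P3). Rarity costs at most a constant factor.** Once $n\ge CK^4d$, (5) gives any fixed group an excess risk $O(Kd/n)$, however small its fraction is.

**(P4). Promoting a group helps whenever it is behind.** This is the case $\mathcal E_l>Kd$ of (6). The opposite effect occurs, for example, for a centered group whose covariance is small enough.

### B. Proof Idea and Technical Novelty

#### 1) Proof Idea

Theorem 1 rests on three lemmas.

**Lemma 1** (informal version). *Near $W^*$, gradient differences of $f_n$ agree with the linear map $\mathcal I$ up to a small relative error.*

We compare a point of a Frobenius ball of constant radius with a point of a much smaller Fisher ellipsoid. Convexity on the whole ball is not required.

**Lemma 2** (informal version). *Gradient descent started in this ball converges to a critical point close to $W^*-\mathcal I^{-1}\nabla f_n(W^*)$.*

**Lemma 3** (informal version). *The initialization has Frobenius error $O(\varepsilon)$.*

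For centered inputs the second-order moment vanishes, so the third-order tensor $T$ has to be contracted with test vectors. A unit vector chosen without the data typically has overlap $d^{-1/2}$ with each neuron, which would cost another factor of $d$ in samples. We instead approximately solve the linear system $T(A)=g$, where $g$ is the first-order moment. Every solution satisfies $v^\top Av\gtrsim1$ for every neuron direction $v$. The eigenvectors of $A$ therefore supply test vectors for all neurons at once.

#### 2) Technical Novelty

**First, the system $T(A)=g$ yields the whole subspace from $O(K^3d)$ samples.** There is no deflation, so errors do not accumulate across neurons.

**Second, the Fisher matrix is bounded below through its third Hermite component and a dual basis.** This avoids the change of variables that produces $\eta\tau^K$.

**Third, the Hessian is concentrated in the Fisher norm without logarithms.** The proof bounds the posterior weight of a single neuron and then truncates independently of $W$.

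## V. Conclusions and Future Directions

We have determined the optimal weight error and group-level excess risk in the model of [1], and shown that a polynomial-time algorithm attains them.

Optimality here concerns $K$, $d$, $n$ and the leading constants. We have not optimized the dependence of the sample threshold on $B$. In particular, $\omega$ depends on the entire group means, whereas the exponentially small quantity in [1] involves only $W^{*\top}\mu_l$. The constant in [1] can therefore be smaller when all means are long and nearly orthogonal to the neurons. Our initialization also has a running time of high polynomial degree. A faster initialization, and one that works for unknown $\Psi$, remain open.

## Appendix

### A. Definitions and standard tools

We write $a\lesssim b$, or $a=O(b)$, if $|a|$ is at most $b$ times a fixed polynomial in $B,\nu,1/\omega$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The letters $C$ and $1/c$ denote such polynomial factors, and $C_0$ denotes absolute constants. All may change from line to line. Throughout, $\varepsilon\le c$ for a sufficiently small $c$, which is chosen last.

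Put $|A|_x=\|A^\top x\|$. Under every group, and hence under the mixture,
$$\big\||A|_x\big\|_{L^p}\lesssim\sqrt p\,\|A\|_F\qquad(p\ge2).$$
We use this bound, Hölder's inequality, and the perturbation theorems of Weyl, Davis–Kahan and Wedin without further comment. We also use the following facts.

**(T1) Bernstein's inequality** [22]. Suppose $\mathbb E|Y|^p\le p!\,\sigma^2b^{p-2}$ for all integers $p\ge2$. With probability at least $1-2e^{-u}$, the mean of $n$ independent copies is within $C_0(\sigma\sqrt{u/n}+bu/n)$ of $\mathbb EY$. By Cauchy–Schwarz, one may take $\sigma=\|Y\|_{L^4}$ and $b=C_0\|Y\|_{\psi_1}$, where $\|Y\|_{\psi_1}=\sup_{p\ge1}\|Y\|_{L^p}/p$.

**(T2) Nets.** The unit ball and sphere of $\mathbb R^m$ have $s$-nets of size at most $(1+2/s)^m$. The norm of a linear map or quadratic form is at most twice its largest magnitude on a $1/4$-net of the sphere.

**(T3) Schur's inequality.** If a matrix with columns $v_j$ has all singular values $\asymp1$, so does the matrix with columns $v_j\otimes v_j$. Indeed, the spectrum of $G\circ G$ lies between $\lambda_{\min}(G)\min_jG_{jj}$ and $\lambda_{\max}(G)\max_jG_{jj}$ for $G\succeq0$.

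**(T4) Mean estimation** [21]. Suppose we have $m\ge C_0u$ independent copies of a vector in $\mathbb R^d$ with covariance at most $\sigma^2I$. A polynomial-time algorithm estimates its mean within $C_0\sigma\sqrt{(d+u)/m}$, with probability at least $1-e^{-u}$.

**(T5) Talagrand's inequality** [23]. Let $X_i$ be i.i.d. centered vectors with $\|X_i\|\le b$ and covariance at most $\sigma^2I$. Let $Z=\|\sum_{i\le n}X_i\|$. With probability at least $1-2e^{-u}$,
$$|Z-\mathbb EZ|\le C_0\big(\sqrt{u(n\sigma^2+b\,\mathbb EZ)}+bu\big).$$

**Lemma 4.** *Let $\widetilde\Sigma_l=\Sigma_l-\mu_l\mu_l^\top/(2m_l^2)$, with $\widetilde\Sigma_l=\Sigma_l$ if $\mu_l=0$. Then $\Sigma_l/2\preceq\widetilde\Sigma_l\preceq\Sigma_l$, and the densities satisfy $\lambda_l\mathcal N(x;\mu_l,\Sigma_l)\ge\omega_l\mathcal N(x;0,\widetilde\Sigma_l)$.*

*Proof.* The case $\mu_l=0$ is trivial. Otherwise, after whitening and a rotation, the two laws differ in one coordinate only. There they are $\mathcal N(0,1/2)$ and $\mathcal N(m_l,1)$. Their density ratio is $\sqrt2\exp(-t^2+(t-m_l)^2/2)\le\sqrt2e^{m_l^2}$. ∎

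**Lemma 5.** *Let $h(s)=-s^3\mathbb E\phi'''(sZ)$ with $Z\sim\mathcal N(0,1)$. For $s\asymp1$, both $h(s)$ and $h'(s)$ are positive and $\asymp1$.*

*Proof.* The logistic density $\phi'$ has characteristic function $\chi(t)=\pi t/\sinh(\pi t)$. Fourier inversion gives
$$h(s)=\frac1\pi\int_0^\infty t^2\chi(t/s)e^{-t^2/2}dt,\qquad h'(s)=\frac1{\pi s^2}\int_0^\infty t^3\big(-\chi'(t/s)\big)e^{-t^2/2}dt.$$
The functions $\chi$ and $-\chi'$ are bounded and nonnegative on $[0,\infty)$. On $[0,1]$ they satisfy $\chi\ge1/C_0$ and $-\chi'(t)\ge t/C_0$. For the lower bounds, restrict the integrals to $t\le\min\{1,s\}$. ∎

### B. Proof of Lemma 1

Let $\mathbb B=\{W:\|W-W^*\|_F\le1\}$. Note that $\sqrt{Kd/n}=\varepsilon/K$.

**Lemma 1** (Local geometry). *With probability at least $1-e^{-12d}$,*
$$\|\nabla f_n(W^*)\|_{\mathcal I^{-1}}\lesssim\varepsilon/K,\tag{7}$$
*and for all $W,W'\in\mathbb B$,*
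$$\|\nabla f_n(W)-\nabla f_n(W')-\mathcal I(W-W')\|_{\mathcal I^{-1}}\lesssim\big(\varepsilon+\|W-W^*\|_F+K\|W'-W^*\|_{\mathcal I}\big)\|W-W'\|_{\mathcal I}.\tag{8}$$

#### 1) Useful lemmas

The likelihood of a label is $p_W=H(W,(2y-1)x)$, and $\ell=-\log p_W$. A subscript $*$ means $W=W^*$, and $H_W=H(W,x)$. Define
$$S_W[A]=\frac{Dp_W[A]}{p_W},\quad R_W[A,A']=\frac{D^2p_W[A,A']}{p_W},\quad q_W=\min\Big\{1,\frac1{Kp_W}\Big\},\quad \bar q(x)=\max_yq_*(x,y).$$
Then $D\ell[A]=-S_W[A]$ and $D^2\ell[A,A']=S_W[A]S_W[A']-R_W[A,A']$.

**Lemma 6.** *For all $x,y,W$ and all directions $A,A'$,*
$$S_W[A]^2\le q_W|A|_x^2,\qquad |R_W[A,A']|\le q_W|A|_x|A'|_x,\qquad |D^3\ell[A,A,A']|\le6q_W|A|_x^2|A'|_x,$$
$$q_W\le\bar q\,\big(3+|W-W^*|_x^2\big).\tag{9}$$
*Moreover, $\|\bar q\|_{L^8}\le\nu/K$ under every group.*

*Proof.* Let $\pi_j=\phi((2y-1)w_j^\top x)/(Kp_W)$. These weights sum to one, and each is at most $q_W$. Also $|\phi^{(k)}|\le\phi$ for $k\le3$. Hence $|S_W[A]|\le\sum_j\pi_j|a_j^\top x|\le\sqrt{q_W}|A|_x$. The same facts give the bound on $R_W$, and also $|D^3p_W[A,A,A']|/p_W\le q_W|A|_x^2|A'|_x$. Differentiating $S_W[A]^2-R_W[A,A]$ and using $q_W\le1$ gives the third bound.

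For (9), put $\Delta=W-W^*$. Since $\log\phi$ is $1$-Lipschitz, Jensen's inequality gives
$$p_W/p_*\ge\sum_j\pi_j^*e^{-|\Delta_j^\top x|}\ge\exp\big(-\sqrt{\bar q}\,|\Delta|_x\big).$$
If $\bar q|\Delta|_x^2\le1$, this yields $q_W\le e\bar q$. Otherwise $q_W\le1<\bar q|\Delta|_x^2$.

Finally, $1/H_*\le1+K^{-1}\sum_je^{-w_j^{*\top}x}$ by convexity, and the analogous bound holds for $1/(1-H_*)$. Each exponential has $L^8$ norm at most $e^{B^2+4B^4}$. Thus $K\|\bar q\|_{L^8}\le2+2e^{B^2+4B^4}\le e^{5B^4}$. We also have $\bar q\le1$. ∎

**Lemma 7.** *In the semidefinite order,*
$$e^{-m_l^2}K^{-2}I\lesssim\mathcal I_l\lesssim K^{-1}I,\qquad K^{-2}I\lesssim\mathcal I\lesssim K^{-1}I,\qquad \mathcal I_l\lesssim\Gamma_l\mathcal I.$$
*Moreover, $\operatorname{tr}\mathcal I_l\lesssim d/K$.*

*Proof.* Lemma 6 gives $\|A\|_{\mathcal I_l}^2\le\mathbb E_l\bar q|A|_x^2\lesssim\|A\|_F^2/K$. It also gives $\|\nabla\ell(W^*)\|_F^2\le\bar q\|x\|^2$, which bounds the trace.

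For the lower bound, put $F(x)=\sum_j\phi'(w_j^{*\top}x)\,a_j^\top x$. By Lemma 4,
$$\|A\|_{\mathcal I_l}^2=\mathbb E_l\frac{F^2}{K^2H_*(1-H_*)}\ge e^{-m_l^2}K^{-2}\,\mathbb E_{\mathcal N(0,\widetilde\Sigma_l)}F^2.$$
Multiplying $W^*$ and $A$ by $\widetilde\Sigma_l^{1/2}$, we may assume that $x$ is standard Gaussian. Write $w_j^*=s_jv_j$ with $\|v_j\|=1$.

Let $\mathsf M=-\mathbb E\nabla_x^3F$. Bessel's inequality for Hermite polynomials gives $\mathbb EF^2\ge\|\mathsf M\|_F^2/6$. Now differentiate the identity $-\mathbb E\nabla_x^3\phi(w^\top x)=h(\|w\|)(w/\|w\|)^{\otimes3}$ with respect to $w$. This gives
$$\mathsf M=\sum_j\big(g_j\otimes v_j\otimes v_j+v_j\otimes g_j\otimes v_j+v_j\otimes v_j\otimes g_j\big),$$
$$g_j=\frac{h'(s_j)}3v_jv_j^\top a_j+\frac{h(s_j)}{s_j}(I-v_jv_j^\top)a_j.$$
By Lemma 5, $\|g_j\|\gtrsim\|a_j\|$.

Let $u_1,\dots,u_K$ be the dual basis of the $v_j$ in their span. Then
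$$e_j:=\mathsf M(\cdot,u_j,u_j)=g_j+2\langle g_j,u_j\rangle v_j,\qquad\text{so}\qquad g_j=e_j-\tfrac23\langle e_j,u_j\rangle v_j.$$
Applying (T3) to the $u_j$ yields $\|A\|_F^2\lesssim\sum_j\|e_j\|^2\lesssim\|\mathsf M\|_F^2$. This proves the bounds on $\mathcal I_l$.

Averaging over $l$ gives the bounds on $\mathcal I$. They imply $\mathcal I_l\lesssim K\mathcal I$, and $\lambda_l\mathcal I_l\preceq\mathcal I$ holds by definition. ∎

**Lemma 8.** *Let $\mathsf N_l(A)=\|A\|_{\mathcal I_l}+\|A\|_F/K$. For $W=W^*+\Delta\in\mathbb B$,*
$$\big|\langle A,(\nabla^2\bar f_l(W)-\mathcal I_l)A'\rangle\big|\lesssim\|\Delta\|_F\,\mathsf N_l(A)\mathsf N_l(A')+\mathsf N_l(\Delta)\,\|A\|_F\|A'\|_F/K.$$
*The same holds for $\bar f$ and $\mathcal I$, with $\|\cdot\|_{\mathcal I}$ in place of $\mathsf N_l$.*

*Proof.* By (9), $\|\max_yq_W\|_{L^4}\lesssim1/K$ for each $W\in\mathbb B$. The derivative of $S_W[A]$ along $\Delta$ is bounded by $2q_W|A|_x|\Delta|_x$. Hence
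$$\|S_W[A]-S_*[A]\|_{L^2}\lesssim\|\Delta\|_F\|A\|_F/K.$$
So $\mathbb E_lS_W[A]S_W[A']$ differs from $\langle A,\mathcal I_lA'\rangle$ by at most the first term of the claim.

Next, $\sum_yp_WR_W=D^2\sum_yp_W=0$. Therefore $\mathbb E[R_W\mid x]=\sum_y(p_*-p_W)R_W$, and
$$|\mathbb E_lR_W[A,A']|\lesssim\|H_W-H_*\|_{L^2}\,\|A\|_F\|A'\|_F/K.$$
Taylor's theorem gives
$$|H_W-H_*-DH_*[\Delta]|\le|\Delta|_x^2/K.\tag{10}$$
Thus $\|H_W-H_*\|_{L^2}\lesssim\mathsf N_l(\Delta)$, which gives the second term. The proof for the mixture is identical, and $\|A\|_F/K\lesssim\|A\|_{\mathcal I}$ by Lemma 7. ∎

**Lemma 9.** *With probability at least $1-e^{-13d}$, for all $W\in\mathbb B$ and all $A,A'$,*
$$\big|\langle A,(\nabla^2f_n(W)-\nabla^2\bar f(W))A'\rangle\big|\lesssim\varepsilon\|A\|_{\mathcal I}\|A'\|_{\mathcal I}.$$

*Proof.* Say that a random variable has *size $a$* if its $L^4$ norm is $\lesssim aK$ and its $\psi_1$ norm is $\lesssim aK^2/\varepsilon$. By (T1), for $k\ge1$ and with probability at least $1-e^{-100kKd}$, its sample mean deviates from its expectation by
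$$\lesssim aK\sqrt{kKd/n}+a(K^2/\varepsilon)\,kKd/n\lesssim ak\varepsilon.\tag{11}$$

Fix $A$ with $\|A\|_{\mathcal I}=1$, so that $\|A\|_F\lesssim K$. Put
$$Q=|A|_x^2,\qquad F_W=D^2\ell(W)[A,A],\qquad \mathcal G=\{\sqrt{\bar q}\,Q\le K^2/\varepsilon\}.$$
Then $\|Q\|_{\psi_1}\lesssim K^2$ and $|F_W|\le2q_WQ$.

*Outside $\mathcal G$.* For all $W$, we have $|F_W|\mathbf 1_{\mathcal G^c}\le2Y$, where $Y=Q\mathbf 1_{\mathcal G^c}$. Bound the indicator by the fourth or eighth power of $\varepsilon\sqrt{\bar q}\,Q/K^2$. This gives
$$\mathbb EY\le\varepsilon^4K^{-8}\,\mathbb E\bar q^2Q^5\lesssim\varepsilon^4,\qquad \mathbb EY^4\le K^{-16}\,\mathbb E\bar q^4Q^{12}\lesssim K^4.$$
So $Y$ has size $1$. By (11), both its expectation and its sample mean are $\lesssim\varepsilon$.

*On $\mathcal G$.* The variable $F_*\mathbf 1_{\mathcal G}$ has size $1$. For $W,W'\in\mathbb B$, let $\Upsilon=2+|W-W^*|_x+|W'-W^*|_x$. On the segment between them, (9) gives $q\le\bar q\Upsilon^2$, and hence also $q\le\sqrt q\le\sqrt{\bar q}\,\Upsilon$. Lemma 6 now yields
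$$|F_W-F_{W'}|\mathbf 1_{\mathcal G}\le6\min\big\{\bar q\Upsilon^2Q,\ K^2\Upsilon/\varepsilon\big\}\,|W-W'|_x.$$
The first entry of the minimum controls the $L^4$ norm. The second controls the $\psi_1$ norm, because $\Upsilon$ and $|W-W'|_x$ are sub-Gaussian. So this increment has size $\|W-W'\|_F$.

Take $2^{-k}$-nets $\mathcal N_k$ of $\mathbb B$, with $\mathcal N_0=\{W^*\}$. Apply (11) to every pair in $\mathcal N_{k-1}\times\mathcal N_k$ at distance at most $3\cdot2^{-k}$. There are at most $e^{4kKd}$ such pairs. By telescoping and continuity, the deviation of $F_W\mathbf 1_{\mathcal G}$ is $\lesssim\varepsilon+\sum_kk2^{-k}\varepsilon\lesssim\varepsilon$, uniformly in $W$.

A union bound over a $1/4$-net of $\{\|A\|_{\mathcal I}=1\}$, of size $9^{Kd}$, completes the proof. ∎

#### 2) Proof

For (7), fix $\|A\|_{\mathcal I}=1$ and let $S=S_*[A]$. It has mean zero and variance one. By Lemma 6, $\|S^2\|_{L^4}\lesssim K$ and $\|S\|_{L^p}\lesssim K\sqrt p$. For $p\ge3$,
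$$\mathbb E|S|^p\le\|S\|_{L^2}\,\|S^2\|_{L^4}\,\big\||S|^{p-3}\big\|_{L^4}\le p!\,(CK)^{p-2}.$$
By (T1) and (T2), with probability at least $1-e^{-13d}$, the left side of (7) is $\lesssim\sqrt{Kd/n}+K^2d/n\lesssim\varepsilon/K$.

For (8), put $A=W-W'$ and $r=\|W-W^*\|_F+K\|W'-W^*\|_{\mathcal I}$. Then $\|A\|_F\lesssim r$. Every point $W^*+\Delta$ of the segment from $W'$ to $W$ satisfies $\|\Delta\|_F\lesssim r$ and $\|\Delta\|_{\mathcal I}\le\|A\|_{\mathcal I}+r/K$. The bound of Lemma 8 at such a point is
$$\lesssim r\|A\|_{\mathcal I}\|A'\|_{\mathcal I}+\big(\|A\|_{\mathcal I}\|A\|_F+r\|A\|_F/K\big)\|A'\|_{\mathcal I}\lesssim r\|A\|_{\mathcal I}\|A'\|_{\mathcal I}.$$
Add the bound of Lemma 9, integrate along the segment, and take the supremum over $\|A'\|_{\mathcal I}=1$. ∎

### C. Proof of Lemma 2

**Lemma 2** (Linear convergence and expansion). *On the event of Lemma 1, $f_n$ has a strict local minimizer $\widehat W=W^*+\widehat\Delta$ with*
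$$\|\widehat\Delta\|_{\mathcal I}\lesssim\varepsilon/K,\qquad \|\widehat\Delta\|_F\lesssim\varepsilon,\qquad \|\widehat\Delta+\mathcal I^{-1}\nabla f_n(W^*)\|_{\mathcal I}\lesssim\varepsilon^2/K.\tag{12}$$
*There is $r_0\gtrsim1$ such that the bound of Theorem 1(i) holds with limit $\widehat W$ whenever $\|W_0-\widehat W\|_F\le r_0$.*

*Proof.* Let $\Phi(W)=W-\mathcal I^{-1}\nabla f_n(W)$. By (7), $\|\Phi(W^*)-W^*\|_{\mathcal I}\le C_1\varepsilon/K$ for some $C_1\lesssim1$. By Lemma 7, the ellipsoid $\{\|W-W^*\|_{\mathcal I}\le2C_1\varepsilon/K\}$ has Frobenius radius $O(\varepsilon)$. On this ellipsoid, (8) shows that $\Phi$ has Lipschitz constant $O(\varepsilon)\le1/2$ in $\|\cdot\|_{\mathcal I}$. So $\Phi$ maps the ellipsoid into itself and has a fixed point $\widehat W$. The last bound of (12) is the Lipschitz bound for $\Phi(\widehat W)-\Phi(W^*)$.

Now apply (8) with $W'=\widehat W$. For a suitable $r_0\gtrsim1$ and all $\|A\|_F\le r_0$,
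$$\|\nabla f_n(\widehat W+A)-\mathcal IA\|_{\mathcal I^{-1}}\le\tfrac12\|A\|_{\mathcal I}.$$
Consequently,
$$\langle\nabla f_n(\widehat W+A),A\rangle\ge\tfrac12\|A\|_{\mathcal I}^2,\qquad \|\nabla f_n(\widehat W+A)\|_F^2\le\tfrac94\|\mathcal I\|\,\|A\|_{\mathcal I}^2.$$
The first inequality shows that $\widehat W$ is a strict local minimizer. By Lemma 7, we may take $\eta_0=cK\le2/(9\|\mathcal I\|)$. Then
$$\|A-\eta_0\nabla f_n(\widehat W+A)\|_F^2\le\|A\|_F^2-\tfrac{\eta_0}2\|A\|_{\mathcal I}^2\le(1-\theta)^2\|A\|_F^2,$$
where $\theta=\eta_0\lambda_{\min}(\mathcal I)/4\gtrsim1/K$.

The gradient error adds at most $\eta_0\bar\xi$ per step, and $\eta_0/\theta\lesssim K^2$. For small $c$ we have $\eta_0\bar\xi\le\theta r_0$, so the iterates stay within $r_0$ of $\widehat W$. Summing the geometric series finishes the proof. ∎

### D. Proof of Lemma 3

**Lemma 3** (Initialization). *A polynomial-time procedure returns $W_0$ such that, with probability at least $1-e^{-12d}$, $\|W_0-W^*P\|_F\lesssim\varepsilon$ for some permutation matrix $P$.*

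#### 1) The moments and a useful lemma

Independently for each sample $(x,y)$, assign the tag $l$ with probability $\omega_l\mathcal N(x;0,\widetilde\Sigma_l)/p(x)$. With the remaining probability, assign no tag. Lemma 4 shows that these probabilities sum to at most one. Tag $l$ occurs with probability $\omega_l$. Given this tag, $x\sim\mathcal N(0,\widetilde\Sigma_l)$ and (1) still holds.

For a sample with tag $l$, put $\Omega=\widetilde\Sigma_l^{-1}$, $z=\Omega x$, and
$$\mathsf S_{ijk}=z_iz_jz_k-z_i\Omega_{jk}-z_j\Omega_{ik}-z_k\Omega_{ij}.$$
For an untagged sample, put $z=0$ and $\mathsf S=0$.

Write $w_j^*=s_jv_j$ with $\|v_j\|=1$. Let $V=[v_1,\dots,v_K]$ and let $\mathcal V$ be its column space. All singular values of $V$ are $\asymp1$. Gaussian integration by parts gives
$$g:=K\,\mathbb E[yz]=\sum_jb_jv_j,\qquad T:=-K\,\mathbb E[y\mathsf S]=\sum_jt_jv_j^{\otimes3}.$$
With $\sigma_l(v)=\|\widetilde\Sigma_l^{1/2}v\|$ and $Z\sim\mathcal N(0,1)$, the coefficients are
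$$b_j=s_j\sum_l\omega_l\,\mathbb E\phi'(s_j\sigma_l(v_j)Z),\qquad t_j=\psi(s_j,v_j),\qquad \psi(s,v)=\sum_l\omega_l\frac{h(s\sigma_l(v))}{\sigma_l(v)^3}.$$
Since $\phi'$ is positive and bounded below on $[-1,1]$, each $b_j$ is positive and $\asymp1$. By Lemma 5, so is each $t_j$. The same lemma shows that $\partial_s\psi\gtrsim1$ and that $\psi$ is $O(1)$-Lipschitz in $v$, for $s\in[1/B,B]$ and unit $v$.

For a vector $\alpha$ and a symmetric matrix $A$, the contractions of $T$ are
$$T(\alpha)=\sum_jt_j\langle\alpha,v_j\rangle v_jv_j^\top,\qquad T(A)=\sum_jt_j(v_j^\top Av_j)\,v_j.$$
These two linear maps are adjoint to each other.

Split the data into four batches of size $m=\lfloor n/4\rfloor$. Put $R_0=\sqrt{m/d}\ge K^{3/2}/(3\varepsilon)$ and $\zeta=\varepsilon/\sqrt K$. For a subspace $E$ and one batch, define
$$\widehat T_E=-\frac Km\sum_iy_i\mathsf S_i\,\mathbf 1\{\|\Pi_Ez_i\|\le R_0\}.$$

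**Lemma 10.** *Let $1\le a\lesssim1$. Each statement below holds with probability at least $1-e^{-ad}$.*

*(a) For a fixed $E$ with $\dim E\le R_0$, we have $\|\widehat T_E(\alpha)-T(\alpha)\|\lesssim\zeta\|\alpha\|$ for all $\alpha\in E$.*

*(b) For a fixed symmetric $A$ with $\|A\|_F\lesssim\sqrt K$, a polynomial-time estimator using $m'\ge Cd$ samples finds $g-T(A)$ within $O(\sqrt{K^3d/m'})$.*

*Proof.* (a) Fix unit vectors $\alpha\in E$ and $u\in\mathbb R^d$. We have
$$\mathsf S(\alpha,u,u)=(\alpha^\top z)(u^\top z)^2-(\alpha^\top z)\,u^\top\Omega u-2(u^\top z)\,\alpha^\top\Omega u.$$
After truncation, $|\alpha^\top z|\le R_0$. The truncated summand therefore has $L^4$ norm $\lesssim1$ and $\psi_1$ norm $\lesssim R_0$. Its bias is at most
$$\mathbb E\big[|\mathsf S(\alpha,u,u)|\,\|\Pi_Ez\|^2\big]/R_0^2\lesssim\dim E/R_0^2\le1/R_0.$$
Apply (T1) on nets for $\alpha$ and $u$. The total error is $\lesssim K(\sqrt{d/m}+R_0d/m+1/R_0)\lesssim\zeta$.

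(b) The vector $Ky(z+\mathsf S(A))$ has mean $g-T(A)$. Orthogonality of Hermite polynomials gives $\mathbb E\langle\mathsf S,A\otimes u\rangle^2\le6\max_l\|\widetilde\Sigma_l^{-1}\|^3\|A\|_F^2$ for unit $u$. The covariance of the vector is thus $\lesssim K^3I$. Apply (T4). ∎

#### 2) Proof

**Step 1: a matrix that detects every neuron.** By (T3), the map $r\mapsto T(T(r))$ is self-adjoint on $\mathcal V$, with spectrum in a known interval $[a_-,a_+]$, where $a_\pm\asymp1$. Set $\theta=a_-/(2a_+)$ and $\rho_k=\rho_0(1-\theta)^k$, where $\rho_0=C\sqrt K\ge\|g\|$. Let $\delta\gtrsim1$ be a sufficiently small constant.

Start from $A_0=0$, and write $r_k=g-T(A_k)\in\mathcal V$. Round $k$ has three operations.

1. Compute the estimate $\hat r_k$ of Lemma 10(b) from $\lceil CK^3d/\rho_k^2\rceil$ unused samples of batch 1.
2. Round $\hat r_k/\rho_k$ to the nearest point $\alpha_k$ of the grid $\delta d^{-1/2}\mathbb Z^d$.
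3. Using batch 2, form $\widehat T_{\mathbb R\alpha_k}(\alpha_k)$. Keep its $K$ eigenvalues of largest modulus to obtain $M_k$. Set $A_{k+1}=A_k+\rho_kM_k/a_+$.

Stop at the first index $N$ with $\rho_N\le c$. Then $N\lesssim\log(2K)$. The sample sizes grow geometrically and sum to $O(K^3d)$, so they fit in batch 1.

By a volume comparison, the grid has at most $(C_0/\delta)^d$ points of norm at most $3$. Hence, with probability at least $1-e^{-15d}$, Lemma 10(a) holds in batch 2 for all the lines through these points. This permits the reuse of batch 2.

We prove by induction that $\|r_k\|\le\rho_k$ and that $\|M_i\|_F\le3\sqrt{a_+}+1$ for $i<k$. The second assertion gives $\|A_k\|_F\lesssim\sum_i\rho_i\lesssim\sqrt K$. The samples in operation 1 are independent of $A_k$, and there are at least $Cd$ of them. So Lemma 10(b) gives $\|\hat r_k-r_k\|\le\delta\rho_k$. The total failure probability over all rounds can be made at most $e^{-15d}$.

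It follows that $\|\rho_k\alpha_k-r_k\|\le2\delta\rho_k$ and $\|\alpha_k\|\le3$. Since $T(\alpha_k)$ has rank at most $K$,
$$\|M_k-T(\alpha_k)\|_F\le2\sqrt{2K}\,\big\|\widehat T_{\mathbb R\alpha_k}(\alpha_k)-T(\alpha_k)\big\|\lesssim\varepsilon.$$
This gives the bound on $\|M_k\|_F$. Next,
$$r_{k+1}=\Big(r_k-\frac{T(T(r_k))}{a_+}\Big)+\frac{T(T(r_k-\rho_k\alpha_k))}{a_+}+\frac{\rho_k\,T(T(\alpha_k)-M_k)}{a_+}.$$
Thus $\|r_{k+1}\|\le(1-2\theta+2\delta+O(\varepsilon))\rho_k\le\rho_{k+1}$, provided $\delta\le\theta/4$ and $\varepsilon$ is small. This closes the induction.

Let $A=A_N$. Since $r_N=\sum_j(b_j-t_jv_j^\top Av_j)v_j$ and $\|r_N\|\le c$, we obtain
$$v_j^\top Av_j\gtrsim1\ \text{ for all }j,\qquad \operatorname{rank}A\le NK\le R_0,\qquad \|A\|_{\rm nuc}\lesssim\sqrt K\sum_k\rho_k\lesssim K.\tag{13}$$

**Step 2: the subspace.** Diagonalize $A=\sum_i\pm\beta_i\beta_i^\top$ with orthogonal vectors $\beta_i$. By (13),
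$$\sum_i\|\beta_i\|^2\lesssim K,\qquad \sum_i\langle\beta_i,v_j\rangle^2\gtrsim1\ \text{ for all }j.$$
Form the block matrix $X=[T(\beta_1),T(\beta_2),\dots]$. Write $T(\beta_i)=VD_iV^\top$ with $D_i$ diagonal. Then
$$XX^\top=\sum_iVD_iV^\top VD_iV^\top\gtrsim V\Big(\sum_iD_i^2\Big)V^\top\gtrsim\Pi_{\mathcal V}.$$
So $X$ has column space $\mathcal V$, and its $K$th singular value is $\gtrsim1$.

Form $\widehat X$ in the same way from batch 3, using $\widehat T_E$ with $E$ the range of $A$. Lemma 10(a) gives $\|\widehat X-X\|^2\lesssim\zeta^2\sum_i\|\beta_i\|^2\lesssim\varepsilon^2$. Let $U$ contain the top $K$ left singular vectors of $\widehat X$, and let $\mathcal U$ be their span. Then $\|\Pi_{\mathcal U}-\Pi_{\mathcal V}\|\lesssim\varepsilon$.

In particular, $U^\top V$ has singular values $\asymp1$. The columns $u_j\in\mathcal U$ of $U(V^\top U)^{-1}$ satisfy $\langle u_j,v_k\rangle=\mathbf 1\{j=k\}$, and this matrix has norm $\lesssim1$.

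From now on, $\widehat T$ denotes $\widehat T_{\mathcal U}$ computed from batch 4. By Lemma 10(a),
$$\|\widehat T(\alpha)-T(\alpha)\|\lesssim\zeta\|\alpha\|\qquad\text{for all }\alpha\in\mathcal U.\tag{14}$$

**Step 3: coarse directions.** By semidefinite programming, find $\beta\in\mathcal U$ with
$$\|\beta\|\le C\sqrt K,\qquad I\preceq M:=U^\top\widehat T(\beta)U\preceq CI.$$
A suitable multiple of $\sum_ju_j/t_j$ is feasible with slack. This follows from (14) and $T(\sum_ju_j/t_j)=VV^\top$.

Let $\widetilde U=UM^{-1/2}$ and $d_j=t_j\langle\beta,v_j\rangle$. By (14),
$$(\widetilde U^\top V)\operatorname{diag}(d_j)(\widetilde U^\top V)^\top=I+O(\varepsilon)$$
in spectral norm. The square matrix $\widetilde U^\top V$ has singular values $\asymp1$. So each $d_j$ is positive and $\asymp1$. Moreover, $Y=\widetilde U^\top V\operatorname{diag}(\sqrt{d_j})$ is within $O(\varepsilon)$ of an orthogonal matrix $Y_0$.

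For $\alpha\in\mathcal U$, define $\mathcal L(\alpha)=\widetilde U^\top\widehat T(\alpha)\widetilde U$ and $(J\alpha)_j=t_j\langle\alpha,v_j\rangle/d_j$. By (14), $\mathcal L(\alpha)$ differs from $Y\operatorname{diag}(J\alpha)Y^\top$ by $O(\zeta\|\alpha\|)$ in spectral norm. Also $\|\alpha\|\asymp\|J\alpha\|\le\sqrt K\|J\alpha\|_\infty$. Therefore
$$\|\mathcal L(\alpha)-Y_0\operatorname{diag}(J\alpha)Y_0^\top\|\lesssim\varepsilon\|J\alpha\|_\infty,\qquad \|\mathcal L(\alpha)\|_F=(1+O(\varepsilon))\|J\alpha\|.\tag{15}$$

Draw $\alpha\sim\mathcal N(0,(\mathcal L^*\mathcal L)^{-1})$ on $\mathcal U$. Accept the draw if the second singular value of $\mathcal L(\alpha)$ is at most half of the first. For an accepted draw, let $o$ be the unit eigenvector whose eigenvalue has the largest modulus. Record the unit vector in the direction of $UM^{1/2}o$.

Put $\gamma=J\alpha$, and let $j$ maximize $|\gamma_j|$. If the draw is accepted, (15) gives $|\gamma_k|\le\frac23|\gamma_j|$ for $k\ne j$. So $o$ is within $O(\varepsilon)$ of the $j$th column of $Y$, up to sign. The matrix $UM^{1/2}$ maps this column to $\sqrt{d_j}\,\Pi_{\mathcal U}v_j$. Hence the recorded vector is within $O(\varepsilon)$ of $\pm v_j$.

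Conversely, fix $j$. By (15), the draw is accepted whenever $|\gamma_j|\ge3\max_{k\ne j}|\gamma_k|$, and $\gamma$ has covariance $I+O(\varepsilon)$. For $k\neq j$, write $\gamma_k=\kappa_k\gamma_j+\gamma_k'$. Here $|\kappa_k|\le1/6$, and the $\gamma_k'$ are centered Gaussians of variance at most $2$, jointly independent of $\gamma_j$. The events
$$\max_{k\ne j}|\gamma_k'|\le2\sqrt{\log4K}\qquad\text{and}\qquad|\gamma_j|\ge12\sqrt{\log4K}$$
are independent, and together they imply the required gap. Their probabilities are at least $1/2$ and $(2K)^{-C_0}$.

Thus $d(2K)^{C_0}$ draws record every direction with probability at least $1-e^{-15d}$. Since $\|v_j\pm v_k\|\gtrsim1$ for $j\ne k$, the recorded vectors form $K$ separated clusters up to sign. Keep one vector from each.

**Step 4: refinement.** Let $v$ be a unit vector within $e\le c$ of $\pm v_j$, and put $\Pi=I-vv^\top$. Solve the following convex program to additive accuracy $\zeta$:
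$$\text{minimize }\|\Pi\widehat T(\alpha)\Pi\|\quad\text{over }\alpha\in\mathcal U\text{ with }\langle\alpha,v\rangle=1,\ \|\alpha\|\le C.$$
The point $u_j/\langle u_j,v\rangle$ is feasible. Its value is $O(e^2+\zeta)$, by (14) and $\|\Pi v_j\|\le e$. For the same two reasons, the computed solution $\alpha$ satisfies
$$\Big\|\sum_{k\ne j}t_k\langle\alpha,v_k\rangle(\Pi v_k)(\Pi v_k)^\top\Big\|\lesssim e^2+\zeta.$$
The least singular value of $[\Pi v_k]_{k\ne j}$ is at least that of $[v,(v_k)_{k\ne j}]$, which is $\gtrsim1$. Hence $\max_{k\ne j}|\langle\alpha,v_k\rangle|\lesssim e^2+\zeta$. It follows that
$$\big\|\widehat T(\alpha)-t_j\langle\alpha,v_j\rangle v_jv_j^\top\big\|\lesssim e^2+\zeta,\qquad|\langle\alpha,v_j\rangle|\ge1-Ce\ge\tfrac12.$$
Let $(\lambda^+,v^+)$ be the eigenpair of the $d\times d$ matrix $\widehat T(\alpha)$ with the largest $|\lambda^+|$. For one sign $\varsigma\in\{\pm1\}$,
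$$\|v^+-\varsigma v_j\|+\big|\lambda^+/\langle\alpha,v^+\rangle-\varsigma t_j\big|\lesssim e^2+\zeta.$$

Start from the output of Step 3, for which $e\lesssim\varepsilon=\sqrt K\zeta$. Each repetition replaces $e$ by at most $e/2+O(\zeta)$. After $\lceil\log_2(4K)\rceil$ repetitions, both errors above are $O(\zeta)$. Since $t_j\gtrsim1$, the sign of $\lambda^+/\langle\alpha,v^+\rangle$ equals $\varsigma$. We thus obtain $\hat v_j$ and $\hat t_j$ within $O(\zeta)$ of $v_j$ and $t_j$.

By bisection, choose $\hat s_j\in[1/B,B]$ minimizing $|\psi(s,\hat v_j)-\hat t_j|$ to accuracy $\zeta$. The properties of $\psi$ give $|\hat s_j-s_j|\lesssim\zeta$. The matrix $W_0$ with columns $\hat s_j\hat v_j$ has Frobenius error $\lesssim\sqrt K\zeta=\varepsilon$, up to the order of its columns.

The proof used one event for each batch and one for the Gaussian draws. Each fails with probability at most $e^{-15d}$. The procedure makes polynomially many calls to (T4), to eigendecompositions, and to convex programs solved to inverse-polynomial accuracy. ∎

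### E. Proof of Theorem 1 and Corollary 1

**Parts (i) and (ii).** Work on the events of Lemmas 1 and 3. The loss and the iteration respect column permutations, so we may relabel the columns of $W_0$ and take $P=I$. Let $\widehat W_n$ be the point given by Lemma 2. Then $\|W_0-\widehat W_n\|_F=O(\varepsilon)\le r_0$, which proves (i). No independence between $W_0$ and $f_n$ is needed, because (8) is uniform.

Since $\nabla\bar f_l(W^*)=0$, Taylor's theorem, Lemma 8 and (12) give
$$\big|2\mathcal R_l(\widehat W_n)-\|\widehat\Delta\|_{\mathcal I_l}^2\big|\lesssim\|\widehat\Delta\|_F\,\mathsf N_l(\widehat\Delta)^2\lesssim\varepsilon\big(\|\widehat\Delta\|_{\mathcal I_l}^2+Kd/n\big).\tag{16}$$
The same holds for $\mathcal R$ and $\mathcal I$. Part (ii) follows from (12), (16) and $\mathcal I_l\lesssim\Gamma_l\mathcal I$.

**Part (iii).** Let $(G,\Gamma)$ be one of $(K^{-2}I,1)$, $(\mathcal I,1)$ and $(\mathcal I_l,\Gamma_l)$. Lemma 7 gives
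$$\|G\|\lesssim1/K,\qquad\operatorname{tr}G\lesssim d/K,\qquad G\lesssim\Gamma\mathcal I,\qquad\mathcal E_G:=\operatorname{tr}(G\mathcal I^{-1})\lesssim Kd.\tag{17}$$
Let $X_i=G^{1/2}\mathcal I^{-1}\nabla\ell(W^*;x_i,y_i)$. This vector is centered given $x_i$. Its covariance has trace $\mathcal E_G$ and norm $\lesssim K$. Also $\|X_i\|\lesssim K^{3/2}\|x_i\|$.

Choose $C$ so that $\|x_i\|>C\sqrt{d+\log n}$ has probability at most $n^{-4}e^{-12d}$, and replace $X_i$ by zero when this happens. With probability at least $1-e^{-12d}$, no $X_i$ changes. We include this in the main event of the theorem, whose failure probability is then at most $3e^{-12d}\le e^{-10d}$. The truncated vectors remain centered, and $\mathbb E\|X_i\|^2$ changes by $O(K^3d/n^2)=O(1)$.

Let $b\lesssim K^{3/2}\sqrt{d+\log n}$ bound their norms. Since $K\le d$, we have $n\le d^4/\varepsilon^2$. Hence
$$b':=\frac b{\sqrt{nKd}}\lesssim\frac{\varepsilon+d^{-1/2}}{\sqrt d}.$$
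Put $Z=\|\sum_iX_i\|/\sqrt{nKd}$. Then $\mathbb EZ^2=(\mathcal E_G+O(1))/(Kd)\lesssim1$. For every $u\ge1$, (T5) gives, with probability at least $1-2e^{-u}$,
$$|Z-\mathbb EZ|\lesssim\sqrt{u(1/d+b')}+ub'\lesssim\varepsilon+u/\sqrt d.$$
Integrating this tail bounds the standard deviation of $Z$ by $O(\varepsilon+d^{-1/2})$. For $u\le\sqrt d$, it follows that
$$|Z^2-\mathcal E_G/(Kd)|\lesssim\varepsilon+u/\sqrt d.$$

By (12) and (17), $\sqrt{n/(Kd)}\,\|\widehat\Delta\|_G=Z+O(\varepsilon\sqrt\Gamma)$. When $\varepsilon\sqrt\Gamma\le1$, squaring gives
$$\big|n\|\widehat\Delta\|_G^2-\mathcal E_G\big|\lesssim Kd\big(\varepsilon\sqrt\Gamma+u/\sqrt d\big).$$
The three choices of $G$, combined with (16), give (3)–(5). ∎

**Proof of Corollary 1.** The upper bounds are in (17). By Cauchy–Schwarz, $\operatorname{tr}\mathcal I^{-1}\ge(Kd)^2/\operatorname{tr}\mathcal I\gtrsim K^3d$. Lemma 7 and $m_l\le B^2$ then give $\mathcal E_l\gtrsim e^{-B^4}Kd$. The identity $\sum_l\lambda_l\mathcal E_l=Kd$ follows by linearity of the trace.

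Write $\mathcal I=\lambda_l\mathcal I_l+(1-\lambda_l)\mathcal J$, where $\mathcal J\succ0$ does not depend on $\lambda_l$. Let $\gamma_i>0$ be the eigenvalues of $\mathcal I_l\mathcal J^{-1}$. The eigenvalues of $\mathcal I_l\mathcal I^{-1}$ are
$$e_i=\frac{\gamma_i}{\lambda_l\gamma_i+1-\lambda_l}.$$
Each $e_i$ is convex in $\lambda_l$, and $(1-\lambda_l)\,de_i/d\lambda_l=e_i-e_i^2$. Summing and using $\sum_ie_i^2\ge\mathcal E_l^2/(Kd)$ proves (6). If $\mathcal I_l\prec\mathcal I$, then every $e_i$ lies in $(0,1)$, so the derivative is positive. For the example in (P4), Lemma 6 gives $\|\mathcal I_l\|\le\|\Sigma_l\|$ when $\mu_l=0$, so $\mathcal I_l\prec\mathcal J$ once $\|\Sigma_l\|$ is small. ∎

### F. Proof of Theorem 2

In this section, constants may depend on $B$ in any way, but on nothing else. Let $G$ be as in (17). By Corollary 1, $\mathcal E_G/n\asymp\varepsilon^2/K^2$. Put $r=C_B\varepsilon/\sqrt\delta$. We choose $C_B$ large and then $c_B$ small.

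**Step 1: quadratic loss.** Draw $W=W^*+\Delta$ at random. In an orthonormal eigenbasis of $G$, let the coordinates of $\Delta$ be independent, with density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$, where $a=r/\sqrt{Kd}$. Then $\|\Delta\|_F\le r$.

Let $\mathcal I(W)$ be the Fisher matrix of one sample under $W$. Revealing the group does not change it. The van Trees inequality [24] states that every estimator $\widetilde\Delta$ satisfies
$$\mathbb E(\widetilde\Delta-\Delta)(\widetilde\Delta-\Delta)^\top\succeq\big(n\,\mathbb E\mathcal I(W)+\pi^2a^{-2}I\big)^{-1}.$$

We have $\|A\|_{\mathcal I(W)}^2=\mathbb E_x\sum_y(\sqrt{p_W}S_W[A])^2$. The derivative of $\sqrt{p_W}S_W[A]$ along $\Delta$ is $\sqrt{p_W}(R_W[A,\Delta]-\frac12S_W[A]S_W[\Delta])$. So Lemmas 6 and 7 give
$$\|A\|_{\mathcal I(W)}\le\|A\|_{\mathcal I}+O(r\|A\|_F/K)\le(1+O(r))\|A\|_{\mathcal I}.$$
Also $a^{-2}I\lesssim n\varepsilon^2r^{-2}\mathcal I$. With our choice of constants, the matrix being inverted is at most $(1+\delta/4)n\mathcal I$. Therefore
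$$\mathbb E\|\widetilde\Delta-\Delta\|_G^2\ge(1-\delta/4)\,\mathcal E_G/n.$$

Clip each coordinate of $\widetilde\Delta$ to $[-a,a]$. This does not increase the loss, and the clipped loss is at most $4a^2\operatorname{tr}G\lesssim\mathcal E_G/(\delta n)$. Applying the last display to the clipped estimator shows that
$$\|\widetilde\Delta-\Delta\|_G^2\ge(1-\delta/2)\,\mathcal E_G/n\tag{18}$$
has probability $\gtrsim\delta^2$ under the prior. Hence it has probability $\gtrsim\delta^2$ under some fixed $W$ in the support.

**Step 2: weights.** Take $G=K^{-2}I$. Let $\widetilde\Delta=\widehat WP_0-W^*$, where the permutation $P_0$ minimizes the Frobenius norm of this difference. Distinct column permutations of $W^*$ are at least $1/B>4r$ apart. So if $\min_P\|\widehat W-WP\|_F\le r$, this minimum equals $\|\widetilde\Delta-\Delta\|_F$. Otherwise its square exceeds $r^2\ge\operatorname{tr}(\mathcal I^{-1})/n$. In both cases, (18) implies (a).

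**Step 3: risks.** Take $G=\mathcal I_l$. The proof for the mixture, with $G=\mathcal I$, is identical. Put $\theta=\delta/8$, $\upsilon=H_*(1-H_*)$ and $F=(H_W-H_*)/\upsilon$. Let $\widehat F$ be $(\widehat H-H_*)/\upsilon$ clipped to $[-\theta,\theta]$.

The excess cross-entropy is $\mathbb E_l\operatorname{kl}(H_W\|\widehat H)$, where $\operatorname{kl}(p\|p')=\int_p^{p'}\frac{t-p}{t(1-t)}dt$. We claim that, for every $x$,
$$2(1+\theta)\operatorname{kl}(H_W\|\widehat H)\ge\upsilon(F-\widehat F)^2-4\upsilon F^4/\theta^2.\tag{19}$$
If $|F|>\theta$, the right side is nonpositive. If $|F|\le\theta$, clipping moves $\widehat H$ toward $H_W$ and does not increase $\operatorname{kl}$. On the resulting interval of integration, $t(1-t)\le\upsilon+|t-H_*|\le(1+\theta)\upsilon$. This proves (19).

Use the Hilbert norm $(\mathbb E_l[\upsilon\,(\cdot)^2])^{1/2}$. The function $DH_*[A]/\upsilon$ has norm $\|A\|_{\mathcal I_l}$. Define the estimator $\widetilde\Delta$ by letting $DH_*[\widetilde\Delta]/\upsilon$ be the orthogonal projection of $\widehat F$ onto the space of these functions.

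The proof of Lemma 6 bounds $\|1/\upsilon\|_{L^8}$ in terms of $B$. Thus, by (10), $F$ is within $O(r^2/K)$ of $DH_*[\Delta]/\upsilon$. Since $|H_W-H_*|\le|\Delta|_x/\sqrt K$, we also have $\mathbb E_l\upsilon F^4\lesssim r^4/K^2$. Taking expectations in (19) gives
$$2(1+\theta)\,\mathbb E_l\operatorname{kl}(H_W\|\widehat H)\ge\Big(\|\widetilde\Delta-\Delta\|_{\mathcal I_l}-\frac{Cr^2}K\Big)_+^2-\frac{Cr^4}{K^2\theta^2}.$$
The assumption $\varepsilon\le c_B\delta^3$ gives $r^2/K\lesssim c_B\delta^2\sqrt{\mathcal E_l/n}$ and $r^4/(K^2\theta^2)\lesssim c_B^2\delta^2\mathcal E_l/n$. On the event (18), the right side is therefore at least $(1-3\delta/4)\mathcal E_l/n$. Dividing by $2(1+\theta)$ proves (c), and the choice $G=\mathcal I$ proves (b). ∎
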